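# What Weight Averaging Does to Federated EXP3: Exact Tail Exponent and Tracking Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the F-EXP3 algorithm for channel sensing, $M$ devices run EXP3 on $K$ channels with exploration rate $\gamma$, and a server averages their weights after each of $T$ rounds. We ask what the averaging accomplishes, for rewards in $[0,1]$ and regret against the best common channel. It does not improve the order of the worst-case mean regret, but from $M=2$ onward it supplies two guarantees that EXP3 lacks. First, the regret has an exponential tail against adaptive adversaries. The decay rate is $\theta_M\gamma/K$, with $\theta_1=0$, $\theta_2\approx0.72$ and $\theta_M/M\to0.699\ldots$, and it is asymptotically exact at large sublinear regret levels for fixed $K$ and $M$. Second, for rewards in $[\rho,1]$, suitably tuned F-EXP3 tracks a changing best channel if $\rho>\log(1+M(e^{1/M}-1))$, while no tuning does so below this threshold. Finally, among all federated algorithms with mean regret at most $B$, the smallest worst-case probability of regret at least $x$ is $\exp(-(8+o(1))MBx/((K-1)T))$ when $\sqrt{T(1+K/M)\log K}\ll B\ll x\ll T$.**

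***Index Terms*—Federated Learning, Adversarial Bandits, EXP3, Regret Tail, Switching Regret, Channel Sensing.**

## I. Introduction

A base station looking for a quiet channel can ask devices across its cell to sense the spectrum for it. Khawam et al. [1] model this task as a federated non-stochastic bandit and propose F-EXP3. Each device performs one step of EXP3 [2], and the station takes the arithmetic mean of the resulting weights. Their regret bound equals that of a single learner, yet their error bars shrink as devices are added. This leaves a basic question: what does the averaging provably change?

For a single learner, EXP3 has two known weaknesses. It is unreliable: an adaptive adversary can force mean regret $\Omega(T^{2/3})$ under any tuning [3, Theorem 1.2]. It is also slow to leave a channel that used to be good. The usual remedies alter the algorithm, by biasing the reward estimates [2], [4], [5] or by sharing weight between channels, as in EXP3.S [2].

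Reliability also has a price in mean regret. For one learner with mean regret $B$, Gerchinovitz and Lattimore [6, Theorem 2] bound the tail exponent at level $x$ by about $203Bx/((K-1)T)$. The order of the corresponding stochastic trade-off is found in [7]. Work on cooperating adversarial learners has concentrated on the mean [8]–[10]. For well-connected networks and oblivious adversaries, its minimax order is $\sqrt{T(1+K/M)}$ up to logarithms [10].

In this paper, we show that plain averaging removes the first weakness, and removes the second when rewards stay above a sharp threshold. The gap between arithmetic and geometric means acts as a bonus for rarely sensed channels. The same gap underlies the excess growth of a rebalanced portfolio [11]. We then compare F-EXP3 with the best possible algorithm. In an asymptotic regime, we replace the constant 203 by the exact value 8, for any number of devices. The algorithm that attains this value uses a central server and achieves the rate of [10] with high probability against adaptive adversaries.

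Section II sets up the model, Section III analyzes F-EXP3, and Section IV gives the comparison. Section V concludes, and all proofs are in the Appendix.

## II. Network Model and Problem Formulation

There are $M\ge1$ devices and $K\ge2$ channels. In round $t\le T$, device $m$ senses a channel $k_t^m$ and observes only its own reward on that channel. In [1], the reward $r_k^m(t)$ is one minus the normalized interference power. As in the regret analysis there, we allow arbitrary rewards, here in $[0,1]$.

An *oblivious* adversary fixes the whole reward table in advance. An *adaptive* adversary chooses the rewards of round $t$ after seeing all earlier rounds. We write $\mathbb E_t$ for expectation given the past and the rewards of round $t$. Let

$$\bar r_k(t)=\frac1M\sum_{m}r_k^m(t),\qquad G(t)=\frac1M\sum_m r^m_{k_t^m}(t).$$

The realized regret on an interval $I$ of rounds is

$$R(I)=\max_k\sum_{t\in I}\big(\bar r_k(t)-G(t)\big),\qquad R_T=R(\{1,\dots,T\}).$$

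The comparator is a single channel for the whole network, as in the proof in [1]. Theorem 3.1 of [1] is worded with a separate best channel for each device, but it cannot hold in that form. Two devices with constant rewards $(1,\frac12)$ and $(\frac12,1)$ that sample from one distribution have average individual regret $T/4$.

## III. Averaging the EXP3 Weights

### A. The F-EXP3 Algorithm

**Algorithm 1** F-EXP3 [1]

1. **Input:** $\gamma\in(0,1)$. Set $\eta=\gamma/K$ and $w_k(1)=1$.
2. In round $t$, let $W=\sum_kw_k$, $q_k=w_k/W$ and $p_k=(1-\gamma)q_k+\eta$.
3. The devices draw their channels independently from $p$.
4. Device $m$ forms $w_k^m=w_k(t)\exp\big(\eta r_k^m(t)\mathbb 1\{k_t^m=k\}/p_k\big)$.
5. The server sets $w_k(t+1)=\frac1M\sum_mw_k^m$.

Adding devices does not improve the order of the worst-case mean regret.

**Proposition 3.1:** For all $M$ and $\gamma$, every fixed table gives $\mathbb ER_T\le\gamma T+K\log K/\gamma$. Some fixed table gives $\mathbb ER_T\ge\frac14\min\{T,\sqrt{KT\log K}\}$.

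The effects of averaging are governed by the function

$$\psi(y)=M\log\Big(1+\frac{e^y-1}{M}\Big),\qquad y\in[0,1].$$

It is increasing and convex, with $y\le\psi(y)\le(e-1)y$ and $\psi'(y)=e^{y-\psi(y)/M}$. For intuition, the log-weight of a rarely sensed channel with reward $r$ grows per round by about

$$p_k\,\psi(\eta r/p_k)\approx\eta\Big(r+\frac{(1-1/M)\,\eta r^2}{2p_k}\Big).$$

The last term has the form of the confidence bonus of EXP3.P [2], and it vanishes when $M=1$.

Let $a=\psi(1)$, and let $c_M$ be the largest root in $[0,1)$ of $1-c=e^{-ac}$. Define

$$\theta_M=Mc_M,\qquad \rho_M=\psi^{-1}(1)=\log\big(1+M(e^{1/M}-1)\big).$$

For $M\ge2$ we have $e^a\ge((1+e)/2)^2>(3/2)^3$, and therefore $\theta_M\ge M/3$. Rounded values are as follows.

| $M$ | 1 | 2 | 5 | 20 | 100 | $M\to\infty$ |
|---|---|---|---|---|---|---|
| $\theta_M$ | 0 | 0.72 | 2.84 | 13.3 | 69.3 | $0.699M$ |
| $\rho_M$ | 1 | 0.832 | 0.745 | 0.706 | 0.696 | $\log2$ |

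### B. The Regret Tail

**Theorem 3.2:** Let $M\ge2$. For every $\gamma$, every adaptive adversary and every $x\ge0$, F-EXP3 satisfies

$$\mathbb P\Big(R_T>2\gamma T+\frac{K\log K}{\gamma}+x\Big)\le K\exp\Big(-\frac{\theta_M\gamma x}{K}\Big).$$

For $T>K\log K$ and $\gamma=\sqrt{K\log K/T}$, this gives, with probability at least $1-\delta$,

$$R_T\le3\sqrt{KT\log K}+\frac3M\sqrt{\frac{KT}{\log K}}\,\log\frac K\delta .$$

Thus a second device eliminates the $T^{2/3}$ behavior found in [3]. The constant $\theta_M$ cannot be improved.

**Theorem 3.3:** Fix $K\ge2$ and $M\ge1$. Let $T\to\infty$, with $\gamma$ and $x$ depending on $T$ so that $x=o(T)$ and $\gamma T+\gamma^{-1}\log(1/\gamma)=o(x)$. Then F-EXP3 satisfies

$$\sup\mathbb P(R_T\ge x)=\exp\Big(-(\theta_M+o(1))\frac{\gamma x}{K}\Big).$$

The supremum may be taken over all adaptive adversaries, or only over fixed tables in which all devices have the same rewards.

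For the tuning in [1], this covers the range $\sqrt T\log T\ll x\ll T$.

### C. Tracking a Changing Channel

**Theorem 3.4:** Suppose that all rewards lie in $[\rho,1]$, where $0\le\rho<1$.

(i) Let $\rho>\rho_M$, which requires $M\ge2$. Put $\varepsilon=(\psi(\rho)-1)/10$ and let $\gamma\le\varepsilon$. Against every adaptive adversary, with probability at least $1-\delta$, F-EXP3 satisfies on all intervals $I$ simultaneously

$$R(I)\le2\gamma|I|+\frac K\gamma\Big(\log\frac{2K}{\varepsilon\gamma}+\frac{2}{\varepsilon M}\log\frac{2KT^2}{\delta}\Big).$$

(ii) Let $\rho<\rho_M$. There is $\kappa=\kappa(\rho,M)>0$ such that, for all large $T$, some fixed table with one change of best channel gives $\mathbb ER(I)\ge\kappa T$ for every $\gamma$. Here $I$ is the interval after the change.

In case (i), consider comparators that are constant on each of $\sigma$ intervals. Take $\gamma=\sqrt{\sigma K\log(KT/\delta)/T}$, provided that this is at most $\varepsilon$. Summing over the intervals gives regret $O_\varepsilon(\sqrt{\sigma KT\log(KT/\delta)})$, the rate of EXP3.S. In the terms of [1], a large network has this guarantee if the reported normalized interference never exceeds 30%.

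## IV. Comparison with the Best Federated Algorithm

We now allow any algorithm, including those that pool all raw observations and coordinate the devices' choices. We call an algorithm *$B$-admissible* if $\mathbb ER_T\le B$ on every fixed table.

**Theorem 4.1:** Consider any sequence of parameters $(K,M,T,B,x)$ with $B=o(x)$ and $x=o(T)$, and put

$$E^*=\frac{8MBx}{(K-1)T}.$$

(i) If $B\ge\sqrt{KT/M}$, every $B$-admissible algorithm has $\mathbb P(R_T\ge x)\ge e^{-(1+o(1))E^*}$ on some fixed table.

(ii) If $\sqrt{T(1+K/M)\log K}=o(B)$, then eventually some $B$-admissible algorithm has $\mathbb P(R_T\ge x)\le e^{-(1-o(1))E^*}$ against every adaptive adversary.

When $\gamma\ge\sqrt{K\log K/T}$, Proposition 3.1 shows that F-EXP3 is admissible for $B=2\gamma T$. For $M\ge2$ and $\gamma T\ll x\ll T$, its exponent in Theorem 3.2 is therefore optimal up to an absolute constant factor. F-EXP3 spends its extra devices on reliability. The next algorithm can also spend them on lowering the mean.

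For $\beta>0$ and $p\in(0,1)$, put $\bar p=1-p$, $h=\beta/p$ and

$$A=\frac{e^{\bar ph}-1}{e^h-1},\qquad g(r)=-\frac1\beta\log\frac{e^{-\beta r}-A}{p},\qquad g_\varnothing=-\frac1\beta\log\frac A{\bar p}. \tag{1}$$

Like the estimates in [4], [5], these are designed to control an exponential moment. The constant $A$ equalizes the bias at $r=0$ and $r=1$.

**Algorithm 2** Federated EXP3 with balanced estimates

1. **Input:** $\beta>0$. Set $\alpha=\sqrt{\log K/(T(1+2K/M))}$ and $w_k(1)=1$.
2. In round $t$, the devices draw independently from $p_k=w_k/\sum_jw_j$.
3. Using (1) with $p=p_k$, device $m$ sets $\hat r_k^m=g(r_k^m)$ if it sensed $k$, and $\hat r_k^m=g_\varnothing$ otherwise.
4. The server forms $X_k=\frac1M\sum_m\hat r_k^m$. It sets $\tilde r_k=1$ if $p_k<\alpha/M$, and $\tilde r_k=\min\{X_k,1+1/\alpha\}$ otherwise.
5. The server sets $w_k(t+1)=w_k(t)e^{\alpha\tilde r_k}$.

**Theorem 4.2:** Let $T\ge9\log K$ and $H=\beta(K-1)T/8+2\sqrt{T(1+2K/M)\log K}$. Against every adaptive adversary, Algorithm 2 satisfies $\mathbb ER_T\le H+3\log K/(M\beta)$ and, for all $x,z\ge0$,

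$$\mathbb P(R_T\ge H+x+z)\le K^3e^{-M\beta x}+e^{-Mz^2/(72T)}.$$

With $\beta=\sqrt{\log K/(MKT)}$, the regret is, with probability at least $1-\delta$,

$$O\Big(\sqrt{T(1+K/M)\log K}+\sqrt{\frac{KT}{M\log K}}\,\log\frac1\delta\Big).$$

## V. Conclusion

Averaging EXP3 weights leaves the order of the worst-case mean regret unchanged, but creates an exploration bonus as soon as there are two devices. One function, $\psi$, determines both the resulting tail exponent and the reward level above which the algorithm tracks changes. We also found the asymptotically exact trade-off between mean and tail for federated adversarial bandits.

Our lower bounds are worst-case statements about arbitrary bounded rewards, and a particular fading model may be easier. The boundary case $\rho=\rho_M$ and the effect of averaging less often remain open.

## VI. Appendix

### A. One Round of F-EXP3

Let $\xi_k^m=\mathbb 1\{k_t^m=k\}$, $N_k=\sum_m\xi_k^m$ and $y_k^m=\eta r_k^m/p_k\in[0,1]$. The update is

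$$w_k(t+1)=w_k(t)(1+S_k),\qquad S_k=\frac1M\sum_m\xi_k^m(e^{y_k^m}-1).$$

Put $L=(e-1)\eta$. Since $e^y-1\le(e-1)y$ on $[0,1]$, we have $\mathbb E_tS_k\le L$. Concavity of the logarithm gives $\log(1+S_k)\ge\frac1M\sum_m\xi_k^my_k^m$, and the right side has conditional mean $\eta\bar r_k$.

If all devices have the same reward $r$ on channel $k$, Bernoulli's inequality adds an upper bound:

$$\frac{N_k}{M}\,\frac{\eta r}{p_k}\le\log(1+S_k)\le\frac{N_k}{M}\,\psi\Big(\frac{\eta r}{p_k}\Big). \tag{2}$$

The left side has conditional mean $\eta r$. The right side has conditional mean at most $\eta\psi(r)$, by convexity of $\psi$ and $\eta\le p_k$. Both have conditional variance at most $(e-1)^2\eta^2/p_k\le3\eta$.

**Lemma 6.1:** In every round, $\log(W(t+1)/W(t))\le\eta G(t)/(1-\gamma)$.

*Proof:* We have $(1-\gamma)q_k=p_k-\eta\le p_k(1-y_k^m)$ and $(1-y)(e^y-1)\le y$. Hence

$$(1-\gamma)\sum_kq_kS_k\le\frac1M\sum_{k,m}\xi_k^mp_ky_k^m=\eta G(t).$$

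The claim follows from $W(t+1)/W(t)=1+\sum_kq_kS_k$. ∎

**Lemma 6.2:** For every $\nu>0$,

$$\log\mathbb E_t(1+S_k)^{-\nu}\le-p_k\sum_m\big(1-e^{-\nu\psi(y_k^m)/M}\big)+\tfrac32\nu\eta^2.$$

*Proof:* Let $\Gamma$ be an independent Gamma variable of shape $\nu$ and scale 1, so that $\mathbb Ee^{-s\Gamma}=(1+s)^{-\nu}$. Put $v_m=(e^{y_k^m}-1)/M$ and $Z=p_k\sum_m(1-e^{-v_m\Gamma})$. Independence of the devices gives

$$\mathbb E_t(1+S_k)^{-\nu}=\mathbb E\prod_m\big(1-p_k(1-e^{-v_m\Gamma})\big)\le\mathbb Ee^{-Z}.$$

Since $p_k\sum_mv_m\le L$, both $Z$ and $L\Gamma-Z$ are nondecreasing functions of $\Gamma$. By Chebyshev's association inequality and Jensen's inequality,

$$(1+L)^{-\nu}=\mathbb Ee^{-L\Gamma}\ge\mathbb Ee^{-Z}\,\mathbb Ee^{-(L\Gamma-Z)}\ge e^{-L\nu+\mathbb EZ}\,\mathbb Ee^{-Z}.$$

Thus $\log\mathbb Ee^{-Z}\le-\mathbb EZ+\nu L^2/2$. Finally, $\mathbb EZ=p_k\sum_m(1-(1+v_m)^{-\nu})$, where $1+v_m=e^{\psi(y_k^m)/M}$, and $L^2\le3\eta^2$. ∎

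### B. Proof of Proposition 3.1

On a fixed table, for every $k$,

$$\eta\sum_t\bar r_k(t)\le\mathbb E\log w_k(T+1)\le\log K+\frac{\eta}{1-\gamma}\,\mathbb E\sum_tG(t).$$

Rearranging gives the upper bound.

For the lower bound, give channel 1 reward 1 and all others reward 0. Then $\mathbb ER_T=\sum_t\mathbb E(1-p_1(t))\ge\gamma T/2$. Also $1-p_1\ge1-q_1=(K-1)/(K-1+w_1)$ and $\mathbb Ew_1(t)\le e^{L(t-1)}$. By Jensen's inequality, $\mathbb E(1-p_1(t))\ge1/3$ while $t-1\le\log K/L$.

If $\log K/L\ge T$, the mean regret is at least $T/3$. Otherwise it is at least the geometric mean of $\gamma T/2$ and $\log K/(3L)$, which exceeds $\frac14\sqrt{KT\log K}$. ∎

### C. Proof of Theorem 3.2

Write $c=c_M$ and $\theta=\theta_M$. The function $f(y)=1-e^{-c\psi(y)}-cy$ vanishes at 0 and at 1. Its derivative has the sign of $y-(c+1/M)\psi(y)$, which is concave and vanishes at 0. So $f$ first increases and then decreases, and $f\ge0$ on $[0,1]$.

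Lemma 6.2 with $\nu=\theta$ now gives

$$\mathbb E_t\exp\Big(\theta\big[\eta\bar r_k-\log(1+S_k)-\tfrac32\eta^2\big]\Big)\le1.$$

Fix $k$ and $I=\{t_0,\dots,t_1\}$. Iterate this bound over $I$ and apply Markov's inequality. With probability at least $1-e^{-\theta\eta x}$,

$$\eta\sum_{t\in I}\bar r_k(t)\le\log\frac{w_k(t_1+1)}{w_k(t_0)}+\tfrac32\eta^2|I|+\eta x.$$

By Lemma 6.1, the logarithm is at most $\log(1/q_k(t_0))+\frac\eta{1-\gamma}\sum_{t\in I}G(t)$. Multiplying by $(1-\gamma)/\eta$ and using $\frac32\eta\le\gamma$, we obtain on the same event

$$\sum_{t\in I}\big(\bar r_k(t)-G(t)\big)\le2\gamma|I|+\frac1\eta\log\frac1{q_k(t_0)}+x. \tag{3}$$

Take $I=\{1,\dots,T\}$ and a union bound over $k$. ∎

### D. Proof of Theorem 3.3

The assumptions give $\eta\to0$ and $\eta x/\log(1/\eta)\to\infty$. The upper bound follows from Theorem 3.2 for $M\ge2$, and it is trivial for $M=1$. The lower bound uses exponential tilting, as in ruin theory [12].

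Fix $\varepsilon>0$ and $u,b\in(0,1)$ with $au<b$. All devices receive the following rewards, with unspecified rewards equal to 0:

- For the first $n_1=\lceil\varepsilon x\rceil$ rounds, channel 1 pays 1.
- For the next $n_2=\lceil(1+3\varepsilon)x/(1-b)\rceil$ rounds, channel 1 pays $b$ and channel 2 pays 1.

Both phases fit in the horizon for large $T$. By (2) and Chebyshev's inequality, $\log w_1\ge\varepsilon\eta x/2$ after the first phase with probability tending to 1. The other weights still equal 1. We condition on any such outcome.

Let $P$ be the law of the $Mn_2$ choices in the second phase. Let $Q$ make these choices independent, with probabilities $\pi_2=u\eta$, $\pi_k=\eta$ for $k\ge3$, and $\pi_1=1-(K-2+u)\eta$.

Under $Q$, the variables $(\eta bN_1-aN_2)/M$ are independent across rounds. They have variance $O(\eta)$ and, for large $T$, mean $\eta(b\pi_1-au)\ge0$. By the inequalities of Kolmogorov and Chebyshev, a set $\mathcal G$ of choice sequences with $Q(\mathcal G)\to1$ has two properties:

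- All partial sums of these variables are at least $-\varepsilon\eta x/4$.
- Channel 2 is chosen $n=(1+o(1))u\eta Mn_2$ times, uniformly over $\mathcal G$.

Along a sequence in $\mathcal G$, (2) gives $\log(w_1/w_k)\ge\varepsilon\eta x/4$ for all $k\ge2$ throughout the phase. Therefore $1-q_1=o(\eta)$ and $p_1\ge\pi_1-(1-u+o(1))\eta$. Since $p_k\ge\eta$ for every $k$, the sequence satisfies

$$\log\frac PQ\ge n\log\frac1u-(1-u+o(1))\eta Mn_2=-(u\log u+1-u+o(1))\eta Mn_2.$$

Its regret against channel 2 is at least $-n_1+(1-b)(n_2-n/M)\ge x$ for large $T$. Sum over $\mathcal G$, then let $\varepsilon\downarrow0$ and $b\downarrow au$. This gives

$$\limsup\frac{-\log\sup\mathbb P(R_T\ge x)}{\eta x}\le M\,\frac{u\log u+1-u}{1-au}. \tag{4}$$

If $M=1$, then $a=1$ and the right side tends to 0 as $u\uparrow1$.

If $M\ge2$, take $u=1-c_M=e^{-ac_M}$. The strictly concave function $1-c-e^{-ac}$ has negative slope at its positive root, so $au<1$ as required. Since $u\log u+1-u=c_M(1-au)$, the right side of (4) equals $\theta_M$. ∎

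### E. Proof of Theorem 3.4

*(i)* Note that $\varepsilon<0.08$, and set $\nu=\varepsilon M$. Suppose that $q_k(t)\le\varepsilon\eta$. Then $\eta\le p_k\le(1+\varepsilon)\eta$, so $y_k^m\ge\rho-\varepsilon$. Since $\psi'\le e$, we get $\psi(y_k^m)\ge1+7\varepsilon$. Using $1-e^{-s}\ge s-s^2/2$ and $\psi^2\le3$ gives

$$1-e^{-\varepsilon\psi(y_k^m)}\ge\varepsilon(1+5\varepsilon).$$

Lemmas 6.1 and 6.2 then yield

$$\log\mathbb E_t\Big(\frac{q_k(t+1)}{q_k(t)}\Big)^{-\nu}\le\nu\eta\Big(\frac1{1-\gamma}-1-5\varepsilon+\tfrac32\eta\Big)\le0.$$

If instead $q_k(t)>\varepsilon\eta$, Lemma 6.1 gives $q_k(t+1)\ge q_k(t)/2\ge\varepsilon\eta/2$. In both cases,

$$\mathbb E_t\,q_k(t+1)^{-\nu}\le q_k(t)^{-\nu}+(\varepsilon\eta/2)^{-\nu}.$$

As $q_k(1)\ge\varepsilon\eta/2$, it follows that $\mathbb Eq_k(t)^{-\nu}\le T(\varepsilon\eta/2)^{-\nu}$ for $t\le T$.

Put $\Lambda=\log(2KT^2/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

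$$\log\frac1{q_k(t)}\le\log\frac2{\varepsilon\eta}+\frac\Lambda{\varepsilon M}\qquad\text{for all }k\text{ and }t\le T.$$

Also with probability at least $1-\delta/2$, inequality (3) holds for all $k$ and $I$ with $x=\Lambda/(\theta_M\eta)$. Since $\theta_M\ge M/3\ge\varepsilon M$, the claim follows.

*(ii)* Let $d=1-\psi(\rho)\in(0,1]$, and let $I$ consist of the last $\lfloor dT/10\rfloor$ rounds. Channel 1 pays 1 before $I$, channel 2 pays 1 during $I$, and all other rewards equal $\rho$.

Fix $t\in I$. By (2), $\log(w_1(t)/w_2(t))$ is at least a martingale of variance at most $12\eta T$ plus the drift

$$\eta d(T-|I|)-(e-1)\eta|I|\ge\eta dT/2.$$

By Chebyshev's inequality, with probability at least $3/4$,

$$\log\frac{w_1(t)}{w_2(t)}\ge\frac{d\eta T}2-7\sqrt{\eta T}\ge-\frac{25}d.$$

On this event, $1-p_2(t)\ge\min\{1-q_2(t),\frac12\}\ge(1+e^{25/d})^{-1}$, whatever the value of $\gamma$. Since $\mathbb ER(I)=(1-\rho)\sum_{t\in I}\mathbb E(1-p_2(t))$, the claim follows. ∎

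### F. Proof of Theorem 4.2

**Lemma 6.3:** Let $r\in[0,1]$. Let $\hat r$ equal $g(r)$ with probability $p$, and $g_\varnothing$ otherwise. Then

$$\mathbb Ee^{\beta(r-\hat r)}=1,\qquad0\le\mathbb E\hat r-r\le\frac{\beta\bar p}{8p},\qquad g_\varnothing\in[0,1],\qquad|g(r)-g_\varnothing|\le\frac1p.$$

*Proof:* Direct calculation gives

$$1-Ae^\beta=\frac{e^\beta-1}{e^h-1}>0,\qquad1-A=e^{\bar ph}(1-Ae^\beta). \tag{5}$$

So $g$ is well defined. The first identity follows from (1), and Jensen's inequality then gives $\mathbb E\hat r\ge r$. The scaled bias is

$$F(r):=\beta(\mathbb E\hat r-r)=p\log\frac p{1-Ae^{\beta r}}+\bar p\log\frac{\bar p}{Ae^{\beta r}}.$$

It is convex in $r$, and $F(1)=F(0)$ by (5). It therefore suffices to bound $F(0)$.

Define $\varphi$ by $e^y-1=ye^{y/2+\varphi(y)}$. Then $\varphi'(y)=\frac12\coth\frac y2-\frac1y$ lies between 0 and $\min\{\frac12,\frac y{12}\}$. Moreover,

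$$\log\frac A{\bar p}=\varphi(\bar ph)-\varphi(h)-\frac{ph}2,\qquad\log\frac{1-A}p=\varphi(ph)-\varphi(h)+\frac{\bar ph}2.$$

Hence

$$F(0)=p[\varphi(h)-\varphi(ph)]+\bar p[\varphi(h)-\varphi(\bar ph)]\le\frac{h^2}{24}\big[p(1-p^2)+\bar p(1-\bar p^2)\big]=\frac{p\bar ph^2}8,$$

which is the bias bound.

Next, $g_\varnothing=\frac12+(\varphi(h)-\varphi(\bar ph))/(ph)\in[\frac12,1]$. The first identity places $r$ between $g(r)$ and $g_\varnothing$, so $g(0)\le0$ and $g(1)\ge1$. Finally, $g$ is increasing and $g(1)-g(0)=1/p$ by (5). This proves the last claim. ∎

We now prove the theorem. Put

$$\Phi(t)=\frac1\alpha\log\sum_kp_ke^{\alpha\tilde r_k},\qquad D=\max_k\sum_t\big(\bar r_k(t)-\tilde r_k(t)\big).$$

Since $w_k(T+1)\le\sum_jw_j(T+1)$,

$$R_T\le D+\frac{\log K}\alpha+\sum_t\big(\Phi(t)-G(t)\big). \tag{6}$$

*The term $D$.* Suppose that $p_k\ge\alpha/M$. Independence and Lemma 6.3 give $\mathbb E_te^{M\beta(\bar r_k-X_k)}=1$ and $X_k\le1+N_k/(Mp_k)$. The cap in step 4 therefore binds only if $N_k>Mp_k/\alpha\ge1$, in which case $N_k(N_k-1)>(Mp_k)^2/(2\alpha^2)$. By Markov's inequality, this has probability at most $2\alpha^2$. When the cap binds, $\tilde r_k\ge\bar r_k$. Thus

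$$\mathbb E_te^{M\beta(\bar r_k-\tilde r_k)}\le1+2\alpha^2.$$

The same bound is immediate when $p_k<\alpha/M$. Hence $\mathbb Ee^{M\beta D}\le Ke^{2\alpha^2T}\le K^3$. It follows that $\mathbb ED\le3\log K/(M\beta)$ and $\mathbb P(D\ge x)\le K^3e^{-M\beta x}$.

*The mean of $\Phi-G$.* Put $\zeta_k=\alpha(\tilde r_k-1)\le1$ and $\Psi=\sum_kp_ke^{\zeta_k}$, so that $\Phi=1+\alpha^{-1}\log\Psi$. Since $e^\zeta\le1+\zeta+\zeta^2$ for $\zeta\le1$,

$$\Phi\le\sum_kp_k\tilde r_k+\alpha\sum_kp_k(\tilde r_k-1)^2.$$

Channels with $p_k<\alpha/M$ contribute at most $K\alpha/M$ to the first sum and nothing to the second. For the others, Lemma 6.3 gives $\mathbb E_t\tilde r_k\le\bar r_k+\beta(1-p_k)/(8p_k)$. It also shows that $X_k$ has conditional mean in $[0,2]$ and variance at most $1/(Mp_k)$. So $\mathbb E_t(\tilde r_k-1)^2\le1+1/(Mp_k)$. Since $\mathbb E_tG=\sum_kp_k\bar r_k$,

$$\mathbb E_t(\Phi-G)\le\beta(K-1)/8+\alpha(1+2K/M).$$

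By (6), $R_T\le H+D+Y$, where $Y$ is the sum over $t$ of the conditionally centered variables $\Phi(t)-G(t)$. This proves the bound on the mean.

*The term $Y$.* Lemma 6.3 gives $p_k\tilde r_k\ge-N_k/M$. By Jensen's inequality, $\Psi\ge e^{-2\alpha}\ge e^{-2/3}$. Changing one device's choice alters at most two of the $\zeta_k$, each by at most $\alpha/(Mp_k)$. It therefore changes $\Psi$ by at most $2e\alpha/M$, and $\Phi-G$ by at most $(2e^{5/3}+1)/M\le12/M$.

A centered function of $M$ independent variables with differences at most $s$ has moment generating function at most $e^{\lambda^2Ms^2/8}$ [13]. Applying this in each round gives $\mathbb Ee^{\lambda Y}\le e^{18\lambda^2T/M}$. Hence $\mathbb P(Y\ge z)\le e^{-Mz^2/(72T)}$, and a union bound completes the proof. ∎

### G. Proof of Theorem 4.1

*(i)* We refine the change of measure in [6] by treating observed and unobserved rewards separately. Fix $\varepsilon>0$ and put $\Delta=(1+\varepsilon)x/T\to0$. Under the law $P_0$, channel 1 always pays $\frac12$, and all other entries of the table are independent Bernoulli$(\frac12-\Delta)$ variables.

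Let $n_k$ count all selections of channel $k$ by all devices. Admissibility gives $\frac\Delta M\sum_{k\ge2}\mathbb E_{P_0}n_k\le B$. Choose $k\ge2$ with

$$\mathbb E_{P_0}n_k\le\frac{MB}{\Delta(K-1)}.$$

Let $P_k$ be the law in which channel $k$ is instead Bernoulli$(\frac12+\Delta)$. Define $Q$ by running the algorithm under $P_0$ and then redrawing every unobserved entry of channel $k$ from Bernoulli$(\frac12+\Delta)$.

Given the observed history, the unobserved entries have the same law under $Q$ and $P_k$. The chain rule for relative entropy therefore gives

$$\mathrm{KL}(Q\|P_k)=\mathbb E_{P_0}n_k\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le(1+\varepsilon+o(1))E^*.$$

Under $Q$, condition on the past and on the choices in round $t$. The differences $r_k^m(t)-r^m_{k_t^m}(t)$ are then independent across devices, with variance at most $\frac12$. Each has mean at least $\Delta$, unless $k_t^m=k$, in which case it is zero. Thus $R_T$ is at least $\Delta T-\Delta n_k/M$ plus a martingale of variance at most $T/(2M)$.

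The mean of $\Delta n_k/M$ is at most $B=o(x)$, and $\sqrt{T/M}\le B$. Hence $Q(R_T\ge x)\to1$. The data-processing inequality gives

$$Q(R_T\ge x)\,\log\frac1{P_k(R_T\ge x)}\le\mathrm{KL}(Q\|P_k)+\log2.$$

Since $E^*\ge8x/B\to\infty$, the term $\log2$ is negligible. Some fixed table has tail probability at least $P_k(R_T\ge x)$. Letting $\varepsilon\downarrow0$ proves (i).

*(ii)* The assumptions imply that $T\ge9\log K$ eventually. Fix $\varepsilon\in(0,\frac12)$ and run Algorithm 2 with $\beta=8(1-\varepsilon)B/((K-1)T)$. Then $H=(1-\varepsilon+o(1))B$ and $\log K/(M\beta)=o(B)$. So the algorithm is eventually $B$-admissible, and $H\le\varepsilon x$. Theorem 4.2 gives

$$\mathbb P(R_T\ge x)\le K^3e^{-(1-\varepsilon)(1-2\varepsilon)E^*}+e^{-M\varepsilon^2x^2/(72T)}.$$

Here $\log K=o(E^*)$ and $E^*=o(Mx^2/T)$. Letting $\varepsilon$ decrease to 0 sufficiently slowly proves (ii). ∎
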